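# Separating Convex CARA Optimization into Risk-Neutral and Robust Problems, up to a Sharp Inflation of Independent Noise

Claude

*Autonomous unpublished manuscript*

We study decision makers with *constant absolute risk aversion* (CARA) whose cost is convex in $n$ independent, bounded factors with known means and possibly ambiguous marginals. We bound the certainty equivalent by a fixed average of two values, one risk-neutral and one from a deterministic robust problem, both computed with the factors inflated by a level $\theta$. Conversely, neither value exceeds the certainty equivalent at that level. For every risk tolerance $\kappa$, the level $\theta=(1+o(1))L/\log L$ suffices, where $L$ measures on a logarithmic scale how rare the extreme outcomes of a single factor are. The leading constant is optimal. For arbitrary marginals one may take $L=\log(n/\varepsilon)$, with an additive error $\kappa\varepsilon$. The same guarantee holds for multi-period problems that are jointly convex in decisions and factors, with ambiguity resolved step by step. There the two problems can be solved separately and their decisions averaged. We also determine the inflation needed to replace risk aversion by ambiguity in the marginals alone, which is the naive mean-field approximation. Its worst-case order is $L/\log L$ for convex costs and $\sqrt{L/\log L}$ for monotone convex costs.

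*Key words:* constant absolute risk aversion, robust optimization, risk-sensitive control, mean-field approximation

## 1. Introduction

The CARA certainty equivalent of a random cost tends to its expectation as the risk tolerance grows, and to its worst case as the risk tolerance vanishes. Stochastic programming treats the first limit and robust optimization the second. The range between them is harder to handle. Chen and Sim (2023) observe that sample averages become unreliable at low risk tolerance. For independent factors with ambiguous marginals, they evaluate affine costs exactly and develop conic bounds for problems with recourse. These bounds are safe, but carry no general guarantee on their conservatism.

We ask whether the intermediate range poses an essentially new problem. Can a CARA decision be assembled from a risk-neutral decision and a robust one? And since the model of Chen and Sim has both risk aversion and ambiguous marginals, can the second stand in for the first?

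The link between exponential utility and deterministic games is classical. It is exact for the optimal controls of linear-quadratic-Gaussian systems (Jacobson 1973, Whittle 1981), and it holds for nonlinear systems in a small-noise limit (James 1992, Fleming and McEneaney 1995). For convex control, Moehle (2021) obtains a performance bound from a deterministic problem that prices disturbances by their rate function. A deterministic problem alone misses the cost of ordinary fluctuations. An upper bound must also account for those.

For regular distributions, suitable upper bounds follow from transportation and infimum convolution inequalities (Maurey 1991, Marton 1996, Talagrand 1996, Gozlan et al. 2017). With the rate function as cost, these cover Gaussian factors and symmetric factors with log-concave tails (Strzelecka et al. 2017). Latała and Strzelecka (2018) prove a related comparison for norms under a moment growth condition. The constants deteriorate for factors that model rare events, and worst-case marginals are often of this kind.

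The second question concerns the naive mean-field approximation of a log-partition function. Existing guarantees have additive errors that are small under low gradient complexity or weak interactions (Chatterjee and Dembo 2016, Eldan 2018, Austin 2019, Jain et al. 2019). A general recourse cost has neither property.

We measure accuracy as is customary for safe approximations, by how much the uncertainty must be enlarged for the exact criterion to dominate the approximation (Ben-Tal et al. 2009). On this scale both questions have sharp answers.

### Summary of contributions

All results concern bounded independent factors with known means. Below, $L$ is either the rarity parameter of Definition 1, with no additive error, or $\log(n/\varepsilon)$, with error $\kappa\varepsilon$.

(i) For every convex cost, a fixed average of a risk-neutral value and a robust value approximates the certainty equivalent within inflation $(1+o(1))L/\log L$.

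(ii) The same holds for jointly convex multi-period problems with stepwise ambiguity. In the version without additive error, the inflation is independent of the horizon, the dimensions and the risk tolerance.

(iii) For monotone or even convex costs, and for all convex costs under symmetric ambiguity sets, the mean-field approximation is accurate within inflation $O(\sqrt{L/\log L})$.

(iv) The leading constant in (i) and (ii) is optimal. The order in (iii) is optimal for monotone costs. For general convex costs, the mean-field approximation needs order $L/\log L$.

We borrow three ideas. The induction over factors is Maurey's tensorization argument. Capping a likelihood ratio at $q$ to gain a factor $\log q$ is a relative of control by several points (Talagrand 1989, Dembo 1997). Conditioning on random coordinates to weaken dependence is the pinning technique of Montanari (2008) and Raghavendra and Tan (2012). To our knowledge, the decomposition in Proposition 1, its combination with pinning, and the resulting sharp rates are new.

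**Notations** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Logarithms are natural. Put $\psi(r)=r\log r-r+1$. The relative entropy is $D(Q\|P)=\int\psi(dQ/dP)\,dP$, and is infinite unless $Q\ll P$. For $g$ bounded below, the Gibbs formula reads

$$\log \mathbb E_P e^{g}=\sup_Q\{\mathbb E_Q g-D(Q\|P)\},\tag{1}$$

where it suffices to take $Q$ with bounded density. For bounded $g$, the supremum is attained at $dQ\propto e^g\,dP$.

## 2. Separation of CARA preferences

We work with costs and fix a risk tolerance $\kappa\in(0,\infty)$.

**Assumption 1 (Independent factors with known means).** *The factors $z_1,\dots,z_n$ are independent, and the law of $z_j$ belongs to a set $\mathcal F_j$ of distributions with mean zero. The smallest closed interval supporting all members of $\mathcal F_j$ is $[\underline z_j,\bar z_j]$, where $-\infty<\underline z_j<0<\bar z_j<\infty$.*

Let $\mathcal F$ be the set of the resulting product laws. A singleton corresponds to a known distribution. Put $\mathcal U_j=(\underline z_j,\bar z_j)$ and $\mathcal U=\prod_j\mathcal U_j$, and define

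$$\Lambda_j(s)=\sup_{P\in\mathcal F_j}\log\mathbb E_Pe^{sz_j},\qquad I_j(u)=\sup_{s\in\mathbb R}\{su-\Lambda_j(s)\},\qquad I(u)=\sum_{j\in[n]} I_j(u_j).$$

In the notation of Chen and Sim (2023), $\Lambda_j(s)=-\phi_j(1,-s)$.

### Three criteria

For a convex cost $f:\mathbb R^n\to\mathbb R$ and an inflation level $\theta\ge1$, the CARA, risk-neutral and robust values are

$$\begin{aligned}
\mathsf C_\theta[f]&=\sup_{P\in\mathcal F}\kappa\log\mathbb E_P\,e^{f(\theta z)/\kappa},\\
\mathsf N_\theta[f]&=\sup_{P\in\mathcal F}\mathbb E_P f(\theta z),\\
\mathsf R_\theta[f]&=\sup_{u\in\mathcal U}\{f(\theta u)-\kappa I(u)\}.
\end{aligned}$$

The decision maker's criterion is $\mathsf C_1$. The value $\mathsf N_\theta$ does not depend on $\kappa$. The value $\mathsf R_\theta$ is a deterministic worst case with a separable penalty.

**Definition 1.** Let $\iota_j(t)=2I_j(t/2)$. The *rarity* of the model is

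$$L^*=\max_{j\in[n]}\max\{\iota_j(\underline z_j),\iota_j(\bar z_j)\}.$$

Given $L>0$, we set $\epsilon=0$ if $L\ge L^*$, and $\epsilon=e^{-L}$ otherwise.

**Example 1.** Suppose each endpoint of each support interval has mass at least $p$ under some member of $\mathcal F_j$. Then $I_j\le\log(1/p)$ at the endpoints, so $L^*\le\log(1/p)$. On $[-1,1]$, the set of centered laws with mean absolute deviation at most $\delta\le1$ has $L^*\le\log(2/\delta)$. The set with variance at most $\sigma^2\le1$ has $L^*\le\log(2/\sigma^2)$.

In this section and the next, we fix $L>0$ and choose

$$q\ge2\ \text{ with }\ q\log q\ge L,\qquad\theta=q+4,\qquad\lambda=q/\theta.\tag{2}$$

The smallest such $\theta$ is $(1+o(1))L/\log L$ as $L\to\infty$.

**Theorem 1.** *Under Assumption 1 and (2), every convex $f:\mathbb R^n\to\mathbb R$ satisfies*

$$\mathsf C_1[f]-\kappa n\epsilon\ \le\ \lambda\,\mathsf N_\theta[f]+(1-\lambda)\,\mathsf R_\theta[f]\ \le\ \mathsf C_\theta[f].\tag{3}$$

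**Remark 1.** With $L\ge L^*$, there is no error term and no dependence on $n$. For instance, $\theta=12$ suffices when $p\ge10^{-6}$ in Example 1. With $L=\log(n/\varepsilon)$ and $\varepsilon\in(0,1)$, the error is at most $\kappa\varepsilon$ whatever the marginals are.

Theorem 1 applies to each decision $x$ in a model whose cost $f(x,z)$ is finite and convex in $z$. This includes bounded two-stage linear problems with complete recourse. A minimizer of the middle term of (3) therefore has certainty equivalent at most $\inf_x\mathsf C_\theta[f(x,\cdot)]+\kappa n\epsilon$.

**Example 2.** If $f(z)=\max_i\{a_i+b_i^\top z\}$, conjugate duality gives

$$\mathsf R_\theta[f]=\max_i\Big\{a_i+\kappa\sum_j\Lambda_j(\theta b_{ij}/\kappa)\Big\}.$$

This is the largest certainty equivalent of a single affine piece. For a project network with one factor per activity, it is the longest path after each inflated duration is replaced by its own certainty equivalent. Up to inflation, all interaction among the paths is thus captured by the risk-neutral term.

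### One factor

The proof rests on splitting a factor whose law has been distorted. One part is a conditional mean of an undistorted factor. The other has a robust penalty that the relative entropy of the distortion pays for.

**Proposition 1.** *Assume (2). Let $P\in\mathcal F_j$, and let $z\sim Q$, where $Q$ has a bounded density with respect to $P$. There are a random variable $z'\sim P$, coupled with $z$, and a function $v$ with values in $\mathcal U_j$ such that*

$$z=q\,\mathbb E[z'\mid z]+4v(z),\qquad 4\,\mathbb E_Q I_j(v(z))\le\theta D(Q\|P)+4\epsilon.$$

**Proposition 2.** *Assume (2). Let $P\in\mathcal F_j$, and let $h,h_N,h_R:\mathbb R\to(-\infty,\infty]$ be convex functions with*

$$h(\lambda t+(1-\lambda)t')\le\lambda h_N(t)+(1-\lambda)h_R(t')\qquad\forall t,t'\in\mathbb R.$$

*Then*

$$\kappa\log\mathbb E_Pe^{h(z)/\kappa}\le\lambda\,\mathbb E_Ph_N(\theta z)+(1-\lambda)\sup_{u\in\mathcal U_j}\{h_R(\theta u)-\kappa I_j(u)\}+\kappa\epsilon.$$

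**Remark 2.** In the usual weak transportation inequalities, $\mathbb E[z'\mid z]$ has coefficient one. With cost $I_j(\cdot/b)$, they imply a Poincaré inequality for convex functions with constant of order $b^2\operatorname{Var}(z_j)$. For the centered indicator of an event of probability $p$, testing with $z^+$ forces $b$ to be of order at least $p^{-1/2}$. Allowing the coefficient $q$ reduces this power of $1/p$ to $\log(1/p)/\log\log(1/p)$.

## 3. Multi-period optimization

Let $y_0$ be the here-and-now decision, and let $y_j$ be chosen after $z_1,\dots,z_j$ are observed. Decisions are finite-dimensional vectors. If several factors arrive together, the decisions between them are empty.

**Assumption 2.** *The total cost $F(y_0,z_1,y_1,\dots,z_n,y_n)\in(-\infty,\infty]$ is jointly convex, and $F\ge-c(1+\|z\|)$ for some constant $c$.*

Infinite values encode constraints. The assumption covers bounded multi-period linear problems with uncertain right-hand sides. It also covers time-additive exponential utility of consumptions $v_t$ with weights $w_t$, through the cost $\kappa\log\sum_tw_te^{-v_t/\kappa}$, provided the lower bound holds. It excludes products of a decision and a factor.

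Write $\sigma_j=(y_0,z_1,\dots,z_j,y_j)$ for a history. For $\mathsf E\in\{\mathsf C,\mathsf N,\mathsf R\}$, let $\mathsf E_{\theta,j}$ be the criterion of Section 2 for factor $j$ alone. Define the dynamic programs

$$V_n^{\mathsf E,\theta}=F,\qquad V_{j-1}^{\mathsf E,\theta}(\sigma_{j-1})=\mathsf E_{\theta,j}\Big[\,t\mapsto\inf_{y_j}V_j^{\mathsf E,\theta}(\sigma_{j-1},t,y_j)\Big].\tag{4}$$

For a known distribution, these are the Bellman equations of the CARA problem, of the risk-neutral problem, and of a deterministic game. For ambiguous marginals, (4) lets nature choose each marginal after seeing the history. This differs from the commitment to one product law in Chen and Sim (2023). If $\mathcal F_j$ has a largest member in the convex order, that member is a worst choice at every history. This is so for the mean absolute deviation sets of their experiments (Ben-Tal and Hochman 1972).

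**Theorem 2.** *Under Assumptions 1 and 2 and (2), any two here-and-now decisions $y_0^N,y_0^R$ satisfy*

$$V_0^{\mathsf C,1}\big(\lambda y_0^N+(1-\lambda)y_0^R\big)\le\lambda V_0^{\mathsf N,\theta}(y_0^N)+(1-\lambda)V_0^{\mathsf R,\theta}(y_0^R)+\kappa n\epsilon.$$

*Moreover, $V_0^{\mathsf N,\theta}\le V_0^{\mathsf C,\theta}$ and $V_0^{\mathsf R,\theta}\le V_0^{\mathsf C,\theta}$. In particular, if $y_0^N$ and $y_0^R$ are optimal for their own problems, the CARA value of their weighted average is at most $\inf_{y_0}V_0^{\mathsf C,\theta}(y_0)+\kappa n\epsilon$.*

The two problems share no variables and can be solved independently. When $L\ge L^*$, nothing accumulates over the horizon.

**Remark 3.** The proof also yields a policy, whenever the following minima have measurable selections. Keep two auxiliary histories, one for each problem. When $z_j$ arrives, extend them by $(t,y)$ and $(t',y')$ so as to minimize

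$$\Phi_j=\lambda V_j^{\mathsf N,\theta}+(1-\lambda)V_j^{\mathsf R,\theta}\quad\text{subject to}\quad\lambda t+(1-\lambda)t'=z_j.$$

Then implement $\lambda y+(1-\lambda)y'$. If $\Phi_0$ is finite, Proposition 2 makes $\exp(\Phi_j/\kappa-j\epsilon)$ a supermartingale. By convexity, the realized cost is at most $\Phi_n$. The policy never evaluates a CARA value function.

## 4. Risk aversion as ambiguity in the marginals

By (1), a CARA decision maker acts as if nature could distort the joint law at a price of $\kappa$ per unit of relative entropy. The distortion generally destroys independence. If nature may distort only the marginals, the value becomes

$$\mathsf M_\theta[f]=\sup_{P\in\mathcal F}\ \sup_{Q=Q_1\times\cdots\times Q_n}\Big\{\mathbb E_Qf(\theta z)-\kappa\sum_jD(Q_j\|P_j)\Big\}.$$

This is a risk-neutral criterion with independent factors and penalized ambiguous marginals. It is also the naive mean-field approximation of $\mathsf C_\theta$. The proof of Theorem 1 shows that, for every $\theta\ge1$,

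$$\max\{\mathsf N_\theta[f],\mathsf R_\theta[f]\}\le\mathsf M_\theta[f]\le\mathsf C_\theta[f].\tag{5}$$

Thus $\mathsf M$ is accurate within the inflation (2) for all convex costs. Under any one of three conditions, the square root of that order suffices.

**Theorem 3.** *Let Assumption 1 hold and let $f:\mathbb R^n\to\mathbb R$ be convex. Suppose that*

*(a) $f$ is nondecreasing in each coordinate, or*

*(b) $f$ is even, or*

*(c) each $\mathcal F_j$ is invariant under $z_j\mapsto-z_j$.*

*Let $L>0$, and let $K\ge2$ be an integer with $K^2\log K\ge L$. Then*

$$\mathsf C_1[f]-\kappa n\epsilon\ \le\ \mathsf M_{28K}[f]\ \le\ \mathsf C_{28K}[f].$$

Condition (a) is the usual situation in which larger demands or longer durations cannot reduce the cost. The theorem makes no assumption on the smoothness, Lipschitz constant or gradient complexity of $f$.

### Relative entropy ambiguity sets

For homogeneous costs, inflation becomes an ordinary approximation ratio. Given a product law $P$ and a radius $H>0$, let

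$$W=\sup\{\mathbb E_Qf:D(Q\|P)\le H\}.$$

Let $W_{\rm ind}$ be the same supremum over product laws $Q$, and let

$$W_{\rm sep}=\max\big\{\mathbb E_Pf,\ \sup\{f(u):u\in\mathcal U,\ I(u)\le H\}\big\}.$$

**Corollary 1.** *Let Assumption 1 hold with $\mathcal F=\{P\}$, and let $L\ge L^*$. Let $f:\mathbb R^n\to\mathbb R_+$ be convex and positively homogeneous. With $q$ as in (2),*

$$W_{\rm sep}\le W_{\rm ind}\le W\le2(q+4)\,W_{\rm sep}.$$

*Under the conditions of Theorem 3, also $W\le56K\,W_{\rm ind}$.*

These ratios depend on neither $n$ nor $H$. By contrast, when nature may correlate fixed marginals freely, the corresponding ratio can grow polynomially in $n$ even for subadditive costs (Agrawal et al. 2012).

## 5. Tightness of the inflation levels

All the lower bounds use one known distribution. Let $z_j=w_j-1/n$, where the $w_j$ are independent Bernoulli variables with mean $1/n$. Put $\ell=\log n$, so that $L^*\le\ell$ by Example 1.

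**Theorem 4.** *For this distribution, every $\kappa>0$ and all sufficiently large $n$, there are convex piecewise affine costs $f_1,f_2,f_3$, with $f_1$ and $f_3$ nondecreasing, such that:*

1. *$\mathsf C_1[f_1]\ge7\kappa\ell$, while $\max\{\mathsf N_\theta[f_1],\mathsf R_\theta[f_1]\}\le\kappa\ell$ for $\theta\le\ell/(\log\ell+3)$.*
2. *$\mathsf C_1[f_2]\ge\kappa\log(\ell/2)$, while $\mathsf M_\theta[f_2]\le\kappa$ for $\theta\le\ell/(16\log\ell)$.*
3. *$\mathsf C_1[f_3]\ge\kappa\ell/50$, while $\mathsf M_\theta[f_3]\le\kappa$ for $\theta\le\frac1{14}\sqrt{\ell/\log\ell}$.*

Each gap exceeds any fixed multiple of $\kappa$ for large $n$. Hence the following rates are exact as $L\to\infty$, both over models of rarity at most $L$ and over models with $n\le e^L$ factors and an allowed error $\kappa$.

| Approximation | Costs | Worst-case inflation |
|---|---|---|
| Risk-neutral and robust values | convex, or monotone convex | $(1+o(1))\,L/\log L$ |
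| Distorted marginals | convex | $\Theta(L/\log L)$ |
| Distorted marginals | monotone convex | $\Theta(\sqrt{L/\log L})$ |

### On the scope of the guarantees

Apart from Corollary 1, our results compare models at two levels of uncertainty. They are uninformative when the inflated model is infeasible. They also give no polynomial-time algorithm by themselves, since the risk-neutral problem and the robust problem may each be hard. They show that, up to the stated inflation, solving those two problems is enough.

## Appendix A: Proofs of results

Dividing costs by $\kappa$, we take $\kappa=1$, except in the proof of Corollary 1. Since the means are zero, $\Lambda_j\ge0=\Lambda_j(0)$. Hence $I_j$ is convex and nonnegative with $I_j(0)=0$, and

$$I_j(tu)\le tI_j(u)\qquad\text{for }t\in[0,1].\tag{6}$$

**Lemma 1.**

*(a) If $P\in\mathcal F_j$, $r\ge0$ and $\int r\,dP\le1$, then $I_j\big(\int zr\,dP\big)\le\int\psi(r)\,dP$.*

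*(b) If $r=dQ/dR$ for probability measures $Q,R$, and $q>1$, then $\int(r-q)^+dR\le D(Q\|R)/\log q$.*

*(c) If $J\subseteq[n]$ and $P=\prod_{j\in J}P_j$ with $P_j\in\mathcal F_j$, then every $Q\ll P$ satisfies*

$$\mathbb E_Q\sum_{j\in J}(\iota_j(z_j)-L)^+\le2D(Q\|P)+4|J|\epsilon.$$

*Proof.* (a) Integrate the inequality $rx\le r\log r-r+e^x$ with $x=sz-\Lambda_j(s)$. Since $\mathbb E_Pe^x\le1$,

$$s\int zr\,dP-\Lambda_j(s)\int r\,dP\le\int\psi(r)\,dP.$$

Now use $\Lambda_j(s)\int r\,dP\le\Lambda_j(s)$ and take the supremum over $s$.

(b) We have $\psi\ge0$, and convexity gives $\psi(r)\ge\psi(q)+(r-q)\log q$. Hence $\psi(r)\ge(r-q)^+\log q$.

(c) If $L\ge L^*$, the left side vanishes because $\iota_j$ is convex. Otherwise, note that $\iota_j\le I_j$ by (6). Chernoff's bound, applied on each side of zero, gives $P_j(I_j(z_j)>t)\le2e^{-t}$. Therefore

$$\mathbb E_{P_j}e^{(\iota_j-L)^+/2}\le1+\int_0^\infty\tfrac12e^{t/2}\cdot2e^{-L-t}\,dt=1+2\epsilon.$$

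Apply (1) to $\frac12\sum_j(\iota_j-L)^+$ and use independence. □

*Proof of Proposition 1.* Write $r=dQ/dP$ and $D=D(Q\|P)$. Define

$$\alpha(z)=\min\{1,q/r(z)\},\qquad A=\mathbb E_Q\alpha,\qquad m=\mathbb E_Q[\alpha z]=\int z\min\{r,q\}\,dP.$$

The measure $\nu=q^{-1}\min\{r,q\}P$ satisfies $\nu\le P$ and has mass $A/q\le1/2$. Given $z$, set $z'=z$ with probability $\alpha(z)/q$. Otherwise draw $z'$ independently from $(P-\nu)/(1-A/q)$. Then $z'\sim P$.

Because $P$ is centered, the independent draw has mean $-m/(q-A)$. It follows that

$$z=q\,\mathbb E[z'\mid z]+\rho m+(1-\alpha)z,\qquad\rho=\frac{q-\alpha}{q-A}\in[0,2].$$

So we take

$$v=\frac\rho4\,m+\frac{1-\alpha}2\cdot\frac z2.$$

This lies in $\frac34[\underline z_j,\bar z_j]\subset\mathcal U_j$. The weights $\rho/4$ and $(1-\alpha)/2$ sum to at most one, so

$$4I_j(v)\le2I_j(m)+(1-\alpha)\iota_j(z).$$

Since $\psi$ increases on $[1,\infty)$, Lemma 1(a) gives $I_j(m)\le\int\psi(\min\{r,q\})\,dP\le D$. Also $\mathbb E_Q(1-\alpha)=\int(r-q)^+dP$, so Lemma 1(b) and (c) give

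$$\mathbb E_Q[(1-\alpha)\iota_j]\le L\,\mathbb E_Q(1-\alpha)+\mathbb E_Q(\iota_j-L)^+\le\frac{LD}{\log q}+2D+4\epsilon.$$

As $L/\log q\le q$, the total is at most $(q+4)D+4\epsilon$. □

*Proof of Proposition 2.* The three functions are Borel and bounded below on bounded sets. Denote the supremum in the statement by $R$. Take $Q$ with bounded density and apply Proposition 1. Since $\lambda\theta=q$ and $(1-\lambda)\theta=4$, the hypothesis yields

$$h(z)\le\lambda h_N(\theta\,\mathbb E[z'\mid z])+(1-\lambda)h_R(\theta v(z)).$$

Apply Jensen's inequality to the first term, and $h_R(\theta v)\le R+I_j(v)$ to the second. This gives

$$\mathbb E_Qh\le\lambda\,\mathbb E_Ph_N(\theta z)+(1-\lambda)R+\frac4\theta\,\mathbb E_QI_j(v).$$

The last term is at most $D(Q\|P)+\epsilon$. The claim follows from (1). □

*Proof of Theorem 1.* Fix $P\in\mathcal F$. For $a\in\mathbb R^j$, define

$$\begin{aligned}
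C_j(a)&=\log\mathbb E_Pe^{f(a,z_{>j})},\qquad N_j(a)=\mathbb E_Pf(a,\theta z_{>j}),\\
R_j(a)&=\sup_{u\in\mathcal U}\Big\{f(a,\theta u_{>j})-\sum_{i>j}I_i(u_i)\Big\}.
\end{aligned}$$

These functions are convex. We claim that, for all $a,b\in\mathbb R^j$,

$$C_j(\lambda a+(1-\lambda)b)\le\lambda N_j(a)+(1-\lambda)R_j(b)+(n-j)\epsilon.$$

For $j=n$ this is convexity of $f$. To pass from $j$ to $j-1$, fix $a,b\in\mathbb R^{j-1}$ and apply Proposition 2 to

$$h=C_j(\lambda a+(1-\lambda)b,\cdot)-(n-j)\epsilon,\qquad h_N=N_j(a,\cdot),\qquad h_R=R_j(b,\cdot).$$

The case $j=0$, followed by a supremum over $P$, is the first inequality of (3).

The second inequality follows from (5), which we now prove for any $\theta\ge1$. Taking $Q=P$ gives $\mathsf N_\theta\le\mathsf M_\theta$, and (1) gives $\mathsf M_\theta\le\mathsf C_\theta$. Fix $u\in\mathbb R^n$ and a subgradient $s$ of $f(\theta\,\cdot)$ at $u$. For $P\in\mathcal F$, the law $dQ\propto e^{s^\top z}dP$ is a product, and

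$$\mathbb E_Qf(\theta z)-D(Q\|P)\ge f(\theta u)-s^\top u+\sum_j\log\mathbb E_{P_j}e^{s_jz_j}.$$

Taking the supremum over each $P_j$, we obtain

$$\mathsf M_\theta[f]\ge f(\theta u)-I(u)\qquad\forall u\in\mathbb R^n.\tag{7}$$

In particular $\mathsf R_\theta\le\mathsf M_\theta$. □

*Proof of Theorem 2.* Each one-factor criterion is monotone, preserves convexity in the history, and assigns to a convex function $h$ a value at least $h(0)$. Partial minimization also preserves convexity. By backward induction, all functions in (4) are convex and satisfy $V_j\ge-c(1+\|z_{\le j}\|)$.

We claim that any two histories $\sigma,\sigma'$ of length $j$ satisfy

$$V_j^{\mathsf C,1}(\lambda\sigma+(1-\lambda)\sigma')\le\lambda V_j^{\mathsf N,\theta}(\sigma)+(1-\lambda)V_j^{\mathsf R,\theta}(\sigma')+(n-j)\epsilon.$$

For $j=n$ this is Assumption 2. Suppose it holds for $j$, and fix histories $\sigma,\sigma'$ of length $j-1$. Put

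$$\begin{aligned}
h(t)&=\inf_yV_j^{\mathsf C,1}(\lambda\sigma+(1-\lambda)\sigma',t,y)-(n-j)\epsilon,\\
h_N(t)&=\inf_yV_j^{\mathsf N,\theta}(\sigma,t,y),\qquad h_R(t)=\inf_yV_j^{\mathsf R,\theta}(\sigma',t,y).
\end{aligned}$$

Averaging the decisions in the last two infima shows that these functions satisfy the hypothesis of Proposition 2. Apply it and take the supremum over $P\in\mathcal F_j$. This proves the claim for $j-1$. The case $j=0$ is the first assertion.

For the second assertion, by monotonicity and induction it suffices to show that $\mathsf N_{\theta,j}[h]$ and $\mathsf R_{\theta,j}[h]$ are at most $\mathsf C_{\theta,j}[h]$ for convex $h$. The first bound is Jensen's inequality. For the second, we may assume $\mathsf C_{\theta,j}[h]<\infty$. Then $h(\theta z_j)$ is almost surely finite under every member of $\mathcal F_j$. By convexity, $h(\theta\,\cdot)$ is finite on $\mathcal U_j$, and so it has a subgradient $s$ at each $u\in\mathcal U_j$. Hence

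$$\mathsf C_{\theta,j}[h]\ge h(\theta u)-su+\Lambda_j(s)\ge h(\theta u)-I_j(u).\qquad\square$$

*Proof of Theorem 3.* Put $\theta=28K$ and $g(u)=f(\theta u)-\mathsf M_\theta[f]$. Fix $P\in\mathcal F$. By the definition of $\mathsf M_\theta$ and by (7),

$$\mathbb E_R\,g\le D(R\|P)\ \text{ for product laws }R\ll P,\qquad g\le I,\qquad g(0)\le0.\tag{8}$$

Let $z\sim Q$, where $dQ\propto e^f\,dP$, and put $H=D(Q\|P)$. Since $\log\mathbb E_Pe^f=\mathbb E_Qf-H$, it suffices to prove

$$\mathbb E\,g(z/\theta)\le H+n\epsilon.\tag{9}$$

The density of $Q$ is bounded above and away from zero, and so are all its conditional densities.

**Step 1: a nearly independent block.** For $j\notin T\subseteq[n]$, let $\Delta(j|T)$ be the expected relative entropy, with respect to $P_j$, of the law of $z_j$ given $z_T$. By convexity of relative entropy, $\Delta(j|T)$ is nondecreasing in $T$.

Assign each index to one of the blocks $B_1,\dots,B_{2K}$, uniformly and independently of everything else. Let $S_k=B_1\cup\dots\cup B_k$, and define

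$$a_k=\mathbb E\sum_{j\in B_k}\Delta(j|S_{k-1}),\qquad d_k=\mathbb E\sum_{j\in B_k}\Delta\big(j\,|\,S_{k-1}\cup(B_k\cap[j-1])\big).$$

The chain rule gives $\sum_kd_k=H$. The block of $j$ is independent of the blocks of the other indices, so $a_k=\frac1{2K}\sum_j\mathbb E\,\Delta(j|S_{k-1}\setminus\{j\})$, and likewise for $d_k$. Monotonicity of $\Delta$ now yields $a_k\le d_k\le a_{k+1}$. Consequently $a_{K+1}\le H/K$ and $\sum_{k\le K}(d_k-a_k)\le a_{K+1}$. Fix $k\le K$ with

$$d_k-a_k\le H/K^2,\qquad a_k\le d_k\le H/K.\tag{10}$$

Write $S=S_{k-1}$ and $B=B_k$. Given $(S,z)$, the indices outside $S$ belong to $B$ independently, each with probability

$$\beta=\frac1{2K-k+1}\in\Big[\frac1{2K},\frac1K\Big].$$

For $j\notin S$, let $R_j$ be the law of $z_j$ given $(S,z_S)$. Let $Q_j$ be its law given also $B\cap[j-1]$ and $z_{B\cap[j-1]}$. For $j\in S$, put $R_j=P_j$. With sums over $j\notin S$,

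$$\begin{gathered}
\beta\,\mathbb E\sum D(R_j\|P_j)=a_k,\qquad\beta\,\mathbb E\sum D(Q_j\|P_j)=d_k,\\
\beta\,\mathbb E\sum D(Q_j\|R_j)=d_k-a_k.
\end{gathered}\tag{11}$$

The last identity holds because $R_j$ is the conditional mean of $Q_j$ given $(S,z_S)$. In particular, the random product law $R=\prod_jR_j$ satisfies $\mathbb E\,D(R\|P)\le2H$.

**Step 2: coupling the block with $R$.** For $j\notin S$, define

$$r_j=dQ_j/dR_j,\qquad\nu_j=\beta\min\{r_j,K\}R_j.$$

Then $\nu_j\le R_j$, and its mass $|\nu_j|$ is at most $\beta\le1/2$. Using independent coins, accept each $j\in B$ with probability $\min\{1,K/r_j(z_j)\}$. Let $\xi_j$ be the indicator that $j$ lies in $B$ and is accepted. Set $\nu_j=0$ for $j\in S$.

If $\xi_j=1$, put $z'_j=z_j$. Otherwise draw $z'_j$ afresh from $(R_j-\nu_j)/(1-|\nu_j|)$.

Condition on $(S,z_S)$, on $B\cap[j-1]$ and its factor values, and on $(\xi_i,z'_i)_{i<j}$. The coins and fresh draws reveal nothing further about $z_j$. So for $j\notin S$, the factor $z_j$ still has law $Q_j$, and acceptance contributes the measure $\nu_j$ to the law of $z'_j$. Thus $z'_j$ has conditional law $R_j$, which is also true for $j\in S$. It follows that $z'\sim R$ given $(S,z_S)$.

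Let $Z$ be the expectation of $z'$ over the fresh draws alone. For $j\notin S$, put

$$\mu_j=\int t\,dR_j(t),\qquad m_j=\int t\min\{r_j(t),K\}\,dR_j(t),\qquad c_j=\frac{1-\xi_j}{1-|\nu_j|}\in[0,2].$$

Set these three quantities to zero for $j\in S$. Then $Z_j=\xi_jz_j+c_j(\mu_j-\beta m_j)$. The vector $X$ with entries $X_j=z_j\mathbf 1\{j\in B\}$ therefore decomposes as

$$X=Z+U^1+U^2+U^3,$$

where

$$U^1_j=-c_j\mu_j,\qquad U^2_j=c_j\beta m_j,\qquad U^3_j=(\mathbf 1\{j\in B\}-\xi_j)z_j.$$

**Step 3: the four terms.** By Jensen's inequality and (8),

$$\mathbb E\,g(Z)\le\mathbb E\,D(R\|P)\le2H.$$

For $U^1$, we claim that $g(U^1/2)\le I(\mu)$. Under condition (b), $g$ is even. Under condition (c), $I$ is even. In both cases the claim follows from (6) and (8). Under condition (a), the density $dR_j/dP_j(t)$ for $j\notin S$ is proportional to $\mathbb E_P[e^f\mid z_S,z_j=t]$, which is nondecreasing in $t$. Hence $\mu\ge0$, so $U^1\le0$ and $g(U^1/2)\le g(0)\le0$. This proves the claim. By Lemma 1(a),

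$$\mathbb E\,g(U^1/2)\le\mathbb E\,D(R\|P)\le2H.$$

For $U^2$, the density of $\min\{r_j,K\}R_j$ with respect to $P_j$ lies pointwise between those of $Q_j$ and $R_j$. Since $\psi$ is convex and nonnegative, Lemma 1(a) gives $I_j(m_j)\le D(Q_j\|P_j)+D(R_j\|P_j)$. By (6), (8), (10) and (11),

$$\mathbb E\,g(U^2/2)\le\beta\,\mathbb E\,I(m)\le d_k+a_k\le2H.$$

For $U^3$, Lemma 1(b), (10) and (11) bound the expected number of rejected indices in $B$:

$$\beta\,\mathbb E\sum_{j\notin S}\int(r_j-K)^+dR_j\le\frac{d_k-a_k}{\log K}\le\frac HL.$$

Each rejected index contributes $\frac12\iota_j(z_j)\le\frac12L+\frac12(\iota_j(z_j)-L)^+$ to $I(U^3/2)$. By (8) and Lemma 1(c),

$$\mathbb E\,g(U^3/2)\le\tfrac12H+H+2n\epsilon\le2H+2n\epsilon.$$

Convexity, with weights $\frac17,\frac27,\frac27,\frac27$, now gives $\mathbb E\,g(X/7)\le2H+n\epsilon$. Finally, $\mathbb E[X/14\mid z]=z/(28K)$ and $g(0)\le0$. Hence

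$$\mathbb E\,g(z/\theta)\le\mathbb E\,g(X/14)\le\tfrac12\mathbb E\,g(X/7)\le H+n\epsilon.$$

This is (9). The other inequality of the theorem is part of (5). □

*Proof of Corollary 1.* For $u\in\mathcal U$, the exponential tilt of $P$ with mean $u$ is a product law with relative entropy $I(u)$. Jensen's inequality therefore gives $W_{\rm sep}\le W_{\rm ind}$, and clearly $W_{\rm ind}\le W$.

By (6) and homogeneity, $f(u)\le W_{\rm sep}\max\{1,I(u)/H\}$ on $\mathcal U$. Take any $w>W_{\rm sep}$, and set $\theta=q+4$ and $\kappa=\theta w/H$. Then $\mathsf N_\theta[f]$ and $\mathsf R_\theta[f]$ are at most $\theta w$. By (1) and Theorem 1,

$$W\le\mathsf C_1[f]+\kappa H\le2\theta w.$$

For the last assertion, let $R$ be a product law with $H<D(R\|P)<\infty$, and put $t=H/D(R\|P)$. The law $\prod_j(tR_j+(1-t)P_j)$ has relative entropy at most $H$. A sample from it is obtained from $z\sim R$ by resampling each coordinate from $P_j$ with probability $1-t$, and so has conditional mean $tz$. Jensen's inequality gives $t\,\mathbb E_Rf\le W_{\rm ind}$. Thus every product law of finite relative entropy satisfies

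$$\mathbb E_Rf\le W_{\rm ind}\max\{1,D(R\|P)/H\}.$$

With $w>W_{\rm ind}$, $\theta=28K$ and $\kappa=\theta w/H$, this yields $\mathsf M_\theta[f]\le\theta w$. Conclude as before, using Theorem 3. □

*Proof of Theorem 4.* Put $p=1/n$. All estimates are for sufficiently large $n$.

**Part 1.** Let $c=\log\ell+3$ and $f_1(z)=\sum_j(cz_j-1)^+$. Then

$$\mathsf C_1[f_1]=n\log\big(1-p+pe^{c(1-p)-1}\big)=(e^2+o(1))\ell\ge7\ell.$$

If $c\theta\le\ell$, then $\mathsf N_\theta[f_1]\le np\,c\theta\le\ell$. Moreover $\Lambda_j(c\theta)\le\log(1+pe^\ell)=\log2<1$. Hence $(c\theta u-1)^+\le I_j(u)$ for all $u$, and $\mathsf R_\theta[f_1]\le0$.

**Product laws.** For the other two parts, consider a product law $Q\ll P$, under which $w_j$ has mean $x_j$. We have

$$D(Q_j\|P_j)\ge x_j\log(x_j/p)-x_j.$$

Call $j$ *heavy* if $x_j>n^{-2/3}$, and *light* otherwise. Then

$$D(Q_j\|P_j)\ge x_j(\ell/3-1)\ge x_j\ell/4\qquad\text{for heavy }j.\tag{12}$$

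**Part 2.** Let $J$ be a set of $\lceil n/\ell^3\rceil$ indices, and put $c=4\log\ell$ and $A=\ell^2$. Define

$$f_2(z)=(c+A)\max_{j\in J}z_j-A\sum_{j\in J}z_j.$$

With $T=\sum_{j\in J}w_j$, this equals $c\mathbf 1\{T\ge1\}-A(T-1)^++\gamma$, where

$$\gamma=A|J|p-(c+A)p\in[0,2/\ell].$$

Since $P(T=1)\ge\ell^{-3}/2$, we get $\mathsf C_1[f_2]\ge\log(\ell/2)$.

Now let $c\theta\le\ell/4$. Let $x$ be the sum of $x_j$ over the light indices of $J$. Counting only those indices, and using $\big|\prod(1-x_j)-e^{-x}\big|\le\sum x_j^2$, we obtain

$$\mathbb E_Q(T-1)^+\ge x-1+e^{-x}-n^{-2/3}x\ge\tfrac13\min\{x,x^2\}-n^{-2/3}x.$$

Also $Q(T\ge1)\le x+\sum_{j\text{ heavy}}x_j$. By (12), the entropy pays for the contribution of the heavy indices. Since $f_2$ is positively homogeneous, $An^{-2/3}\le c$ and $A\ge6c$,

$$\mathbb E_Qf_2(\theta z)-D(Q\|P)\le\theta\Big(2cx-\frac A3\min\{x,x^2\}+\frac2\ell\Big)\le\theta\Big(\frac{3c^2}A+\frac2\ell\Big)\le1.$$

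**Part 3.** Put

$$\rho=\ell^{-5},\qquad k=\Big\lfloor\sqrt{\ell/(42\log\ell)}\Big\rfloor,\qquad c=21k\log\ell.$$

A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by one has operator norm $O(\sqrt n)$ with high probability (Vershynin 2018, Section 4.4). Applying this to a random graph with edge probability $\rho$, we obtain a graph on $[n]$ whose adjacency matrix $G$ satisfies

$$\|G-\rho\mathbf 1\mathbf 1^\top\|\le C\sqrt n\tag{13}$$

for an absolute constant $C$. Let $\omega(z)$ be the maximum of $\sum_{j\in S}z_j$ over cliques $S$ with at most $k$ vertices, including the empty clique. Define

$$f_3(z)=c\,(\omega(z)-k/2)^+.$$

This function is convex, piecewise affine and nondecreasing.

We first count cliques. If a vertex set $V$ has $\rho|V|\ge4C\sqrt n$, then by (13) its average internal degree is at least $3\rho|V|/4$. So at least $\rho|V|/4$ of its vertices have at least $\rho|V|/2$ neighbors in $V$. Starting from $[n]$, choose such a vertex, pass to its neighbors in the current set, and repeat. The size condition holds for $k$ steps, because $(\rho/2)^kn=n^{1-o(1)}$. This produces at least $n^k(\rho/4)^{k^2}$ ordered $k$-cliques. Therefore

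$$P(w\text{ is the indicator of a }k\text{-clique})\ge\frac{(\rho/4)^{k^2}}{4\,k!}\ge\ell^{-6k^2}.$$

On this event, $f_3(z)\ge ck/3=7k^2\log\ell$. Hence $\mathsf C_1[f_3]\ge k^2\log\ell\ge\ell/50$.

Now let $\theta\le\frac1{14}\sqrt{\ell/\log\ell}$. Then $\theta\le k/2$ and $c\theta\le\ell/4$. Let $E$ be the number of edges among light vertices with $w_j=1$. Since $z\le w$,

$$f_3(\theta z)\le c\theta\,(\omega(w)-1)^+\le\frac\ell4\Big(\sum_{j\text{ heavy}}w_j+\min\{k,E\}\Big).$$

By (12), the entropy of the heavy coordinates pays for the first term. Let $x=\sum_{j\text{ light}}x_j$.

If $x\ge\ell^2$, the log-sum inequality shows that the light coordinates have entropy at least $x\log x-x\ge\ell^2$. This exceeds $\ell k/4$, and so pays for the second term.

If $x<\ell^2$, then (13) gives

$$\mathbb E_QE\le\rho x^2+C\sqrt n\sum_{j\text{ light}}x_j^2\le\ell^{-1}+Cn^{-1/6}\ell^2\le2/\ell.$$

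In both cases $\mathbb E_Qf_3(\theta z)-D(Q\|P)\le1$, so $\mathsf M_\theta[f_3]\le1$. □
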